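# Optimal Finite-State Stopping Rules for PAC Learning from Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The textbook way to turn a learner with mistake bound $M$ into an $(\varepsilon,\delta)$-PAC learner is to run it until one hypothesis survives long enough. Gretta and Price [GP23] determined the sample complexity of this reduction. Its only overhead is a counter with about $\frac1\varepsilon\log\frac M\delta$ states, and we ask how much of that counter is needed.

For every $S$, we determine the sample complexity of the best randomized stopping rule with $S$ states, up to universal constants. For $\delta\ge M^{-O(1)}$ it is $\Theta\big(\frac M\varepsilon(\frac1\delta\log\frac1\delta)^{1/S}\big)$. In every regime, $\log_2\log\frac1\delta\pm O(1)$ bits are necessary and sufficient to match the bound of [GP23], regardless of $M$ and $\varepsilon$. No stopping rule, with any amount of memory, beats that bound by more than a constant factor.

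## 1 Introduction

A mistake-bounded learner [Lit87] predicts the labels of a sequence of examples and errs at most $M$ times. A PAC learner [Val84] receives random examples and, with probability $1-\delta$, must return a hypothesis of error at most $\varepsilon$. Any learner of the first kind yields one of the second kind. One may assume that the learner is *strongly conservative*, meaning that its state changes only on mistakes. Littlestone [Lit89] then obtains the optimal $O(\frac1\varepsilon(M+\log\frac1\delta))$ samples by storing and validating all the hypotheses it produces.

The LongSurvivor reduction [KLPV87; Ang88] stores only the current hypothesis, and returns it after $\frac1\varepsilon\log\frac M\delta$ consecutive correct predictions. Write
$$L=\log\frac1\delta,\qquad r=2+\frac ML .$$
Gretta and Price [GP23] showed that the sample complexity of LongSurvivor has order
$$\Phi_\infty=\frac M\varepsilon\cdot\frac{\log(M/\delta)}{\log r},$$
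which is the optimal $M/\varepsilon$ when $\delta\ge M^{-O(1)}$.

LongSurvivor is a *stopping rule*: it watches which predictions are mistakes and decides when to halt. Its counter is all the memory it adds to the learner. Could a smaller machine do the same job? Could a larger one, which remembers the whole pattern of mistakes, do better?

**Our Results.** We answer both questions by finding the best sample complexity for each number of states $S$. It has order
$$\Phi_S=\frac1\varepsilon\left(\frac{M}{r^{1/S}-1}+L\right)\left(\Big(\frac M\delta\Big)^{1/S}-1\right).$$
The main term is $\Phi_\infty$ with each of its two logarithms replaced by the function $S(x^{1/S}-1)$. The bound is attained by a counter that advances at random.

**Algorithm 1** Ladder

```
procedure Ladder(A, S, ε, δ)
    S ← min(S, ⌈log(2M/δ)⌉)
    q ← ε / ((2M/δ)^(1/S) − 1)
    h ← initial hypothesis of A;  c ← 0
    repeat
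        draw a labeled example (x, y)
        if h(x) ≠ y then
            h ← A(h, x);  c ← 0
        else, with probability q:            (a "climb")
            if c = S − 1 then return h
            c ← c + 1
```

| Reduction | Samples | Memory besides the current hypothesis |
|---|---|---|
| [Lit89] | $M/\varepsilon$ | $M$ hypotheses |
| LongSurvivor [GP23] | $M/\varepsilon$ | $\frac1\varepsilon\log\frac M\delta$ states |
| Ladder | $M/\varepsilon$ | $\log\frac1\delta$ states |
| Ladder, any $S$ | $\frac M\varepsilon(\frac1\delta\log\frac1\delta)^{1/S}$ | at most $S$ states |

Table 1: Reductions for $\delta\ge M^{-O(1)}$. Constant factors in the sample bounds are omitted.

Throughout, $M\ge2$ and $\varepsilon,\delta\le\frac18$. No hidden constant depends on $S$.

**Theorem 1.1.** *For every $S\ge1$ and every $M$-mistake-bounded learner, with probability $1-\delta$, Ladder halts within $O(\Phi_S)$ samples and returns a hypothesis of error at most $\varepsilon$.*

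The main work is the matching lower bound. It holds even for rules that carry information from one hypothesis to the next.

**Theorem 1.2.** *Every $S$-state stopping rule that is $(\varepsilon,\delta)$-PAC for all $M$-mistake-bounded learners needs $\Omega(\Phi_S)$ samples.*

A short calculation in Section 2 gives
$$\delta^{-1/(4S)}\,\Phi_\infty\le\Phi_S\le\delta^{-3/S}\,\Phi_\infty. \tag{1.1}$$
So $\Theta(\log\frac1\delta)$ states are necessary and sufficient to match LongSurvivor up to a constant factor. For constant $\delta$, a constant number of bits suffices.

Moreover, any stopping rule with a budget of $N$ samples can be implemented with one state for each history shorter than $N$. Hence LongSurvivor is optimal up to constants among *all* stopping rules. The lower bound of [GP23] applied only to LongSurvivor itself.

Finally, the saving requires randomness, and storing more hypotheses does not replace the counter.

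**Theorem 1.3.**

*(a) A deterministic $(\varepsilon,\delta)$-PAC stopping rule has at least $\frac1{2\varepsilon}\log\frac M{4\delta}$ states, whatever its sample complexity.*

*(b) If $M\ge8S$, an $S$-state reduction that keeps any number of black-box copies of the learner, but no past examples, needs $\Omega(\frac M\varepsilon\delta^{-1/S})$ samples.*

### 1.1 Related Work

The sample-optimal reductions of [Lit89; SG95; HK21] store many hypotheses or many examples; see [GP23] for a comparison. We know of no earlier study of the size of the counter.

Inference by finite automata goes back to Hellman and Cover [HC70], who found the best limiting error of an $S$-state test between two fixed distributions. Leighton and Rivest [LR86] studied finite-state estimation of a probability, and we borrow their use of the matrix-tree theorem. These results concern limiting behavior on an i.i.d. source. Our machines must halt by a deadline, and their source changes at every mistake.

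Counting by random increments is due to Morris [Mor78]. Nelson and Yu [NY22] showed that the confidence parameter costs $\log\log\frac1\delta$ bits in approximate counting. The waiting time in Ladder is a discrete Erlang distribution. Aldous and Shepp [AS87] proved that Erlang distributions are the most concentrated absorption times of chains of a given size, and their theorem is a key input to our lower bound. We also use a loop-erasure decomposition like the one Norris, Peres and Zhai [NPZ14] use for hitting times.

Our hard learners are of the type used in [GP23]. The two cases in Lemma 4.1 follow their division into good and bad hypotheses.

## 2 Notation

Logarithms are natural unless marked, and $f\lesssim g$ means $f\le Cg$ for a universal constant $C$. Learners are strongly conservative. Their successive hypotheses are $h_1,h_2,\dots$, and $h_{M+1}$ has error zero if it is reached. A hypothesis of error $p$ has *odds* $p/(1-p)$.

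An *$S$-state stopping rule* consists of an initial distribution $\pi$ on $[S]$ and two substochastic $S\times S$ matrices $P_0,P_1$, which may depend on $M,\varepsilon,\delta$. Each example is given to the learner. The rule then moves by $P_0$ if the prediction was correct, and by $P_1$ otherwise. With the remaining probability it halts and returns the learner's current hypothesis.

The rule is *$(\varepsilon,\delta)$-PAC with $N$ samples* if the following holds for every $M$-mistake-bounded learner and every distribution: with probability at least $1-\delta$, it halts within $N$ examples and its output has error at most $\varepsilon$. As in [GP23], running out of samples counts as failure.

In Theorem 1.3(b), the $S$-state machine also has a fixed number of registers, each holding a copy of the learner. While it holds a labeled example, it can evaluate or update registers on that example, and it can copy or reinitialize registers. It cannot otherwise inspect examples or registers. Its output is the hypothesis in one register.

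Put $\Lambda(x)=x^{1/S}-1$. For $x,y\ge1$,
$$\frac{\log x}S\le\Lambda(x)\le\frac{\min(x-1,\ x^{1/S}\log x)}S,\qquad \Lambda(xy)=y^{1/S}\Lambda(x)+\Lambda(y). \tag{2.1}$$
By concavity, $\Lambda(Cx)\le2C\Lambda(x)$ for $x\ge2$ and $C\ge1$. We use this freely to drop constants inside $\Lambda$. Since $M,L\ge2$, we have $r-1\le M$ and
$$S\le\frac M{\Lambda(r)},\qquad \frac23\le\frac Mr\le L. \tag{2.2}$$

To prove (1.1), let $w=M/(r\delta)$, so that $L/2\le\log w\le2L$. The derivative of $\log\frac{e^x-1}x$ lies in $[\frac12,1]$ for $x>0$. Therefore $\frac M\varepsilon\Lambda(M/\delta)/\Lambda(r)$ lies between $w^{1/(2S)}\Phi_\infty$ and $w^{1/S}\Phi_\infty$. By (2.2), the additive $L$ in $\Phi_S$ costs a further factor of at most $1+L/S\le\delta^{-1/S}$.

The formula in Table 1 follows from the identity $\Lambda(M/\delta)/\Lambda(r)=w^{1/S}+\Lambda(w)/\Lambda(r)$. Indeed, when $\delta\ge M^{-O(1)}$ we have $w=\Theta(L/\delta)$, $\log w=O(\log r)$ and $L=O(M/\Lambda(r))$.

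## 3 Proof overview

**The ladder.** A hypothesis with odds $u$ makes $S$ climbs before its first mistake with probability $(1+u/q)^{-S}$. We choose $q$ so that this is about $\delta/M$ at $u=\varepsilon$. To delay the algorithm for $M$ hypotheses with probability $\delta$, a learner must keep the acceptance probability below about $1/r$. This forces $u\gtrsim q\Lambda(r)$. The delay is then about $M/(q\Lambda(r))$, which is the main term of $\Phi_S$.

**Why no rule is faster.** A rule with budget $N$ must halt on hypotheses with odds $a\approx M/N$, and must not halt on hypotheses with odds $b=2\varepsilon$. So we bound how sharply a small machine can separate two error rates. We do this in two ways.

1. Over a long block of hypotheses, the halting probability is essentially a ratio of polynomials in $u$ with nonnegative coefficients and degree at most $S$. It therefore falls by at most about $(b/a)^S$ between $a$ and $b$.
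2. On a single hypothesis, the Aldous–Shepp theorem implies that the acceptance probability raised to the power $-1/S$ is concave in $u$. For Ladder this function is linear, which is the extreme case.

The first bound is the useful one for small $S$, and the second for large $S$. A determinant argument covers the range between them.

One further difficulty is that a rule could be strict on typical runs and become lenient on the rare runs that approach the deadline. Lemma 5.3 shows that a small machine cannot do this.

## 4 Analysis

By (1.1), the first line of Ladder increases $\Phi_S$ by at most a constant factor. So assume $S\le\lceil\log(2M/\delta)\rceil$. Then $q\le2\varepsilon$, and $q$ is a valid probability.

**Lemma 4.1.** *With probability $1-\delta/4$, Ladder climbs at most $15M/\Lambda(r)$ times.*

*Proof.* If $M<L$, then $r<3$ and $\Lambda(r)\le2/S$, so the trivial bound $(M+1)S$ suffices. Assume $M\ge L$.

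Let $Z_i\le S$ be the number of climbs made on $h_i$. Condition on the history up to the moment $h_i$ is adopted. Let $u$ be its odds and put $y=(1+u/q)^S$. Then $\Pr[Z_i\ge j]=(1+u/q)^{-j}$ for $j\le S$, so
$$\Pr[Z_i=S]=\frac1y,\qquad \mathbb E Z_i=\frac{y-1}{y\Lambda(y)},$$
where the cases $y=1$ and $y=\infty$ are read as limits.

Set $\theta=\Lambda(r)/(2r)$. By (2.1), $\theta S\le\frac12$, so $e^{\theta Z_i}\le1+2\theta Z_i$. Hence
$$\mathbb E\big[e^{\theta Z_i}\mathbf 1_{Z_i<S}\big]\le1-\frac1y+\frac{\Lambda(r)}r\cdot\frac{y-1}{y\Lambda(y)}.$$
If $y\ge r$, the last term is at most $1/r$. If $y<r$, concavity gives $\frac{\Lambda(r)}{r-1}\le\frac{\Lambda(y)}{y-1}$, and the last term is at most $1/y$. In both cases the expectation is at most $e^{1/r}$.

Thus $\prod_{i\le j}e^{\theta Z_i-1/r}\mathbf 1_{Z_i<S}$ is a nonnegative supermartingale in $j$. By the maximal inequality, with probability $1-\delta/4$ it never exceeds $4/\delta$. At most $M$ hypotheses are rejected, so on this event their climbs total at most
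$$\frac{M/r+\log(4/\delta)}\theta\le\frac{2M+4rL}{\Lambda(r)}\le\frac{14M}{\Lambda(r)}.$$
The returned hypothesis adds $S\le M/\Lambda(r)$ climbs. ∎

**Lemma 4.2.** *Ladder returns a hypothesis of error above $\varepsilon$ with probability at most $\delta/2$.*

*Proof.* Once adopted, such a hypothesis is returned with probability at most $(1+\varepsilon/q)^{-S}=\delta/(2M)$. Only $h_1,\dots,h_M$ can have positive error. ∎

**Theorem 4.1** (Theorem 1.1 restated). *Ladder is $(\varepsilon,\delta)$-PAC with $O(\Phi_S)$ samples.*

*Proof.* Toss the $q$-biased coins in advance, and use the $i$th coin at the $i$th correct prediction. Let $z=15M/\Lambda(r)$ and $n=\lceil(2z+8\log(4/\delta))/q\rceil$. By the Chernoff bound, more than $z$ of the first $n$ coins are heads, except with probability $\delta/4$.

Combining this with Lemmas 4.1 and 4.2, with probability $1-\delta$ Ladder returns an accurate hypothesis after fewer than $n$ correct predictions and at most $M$ mistakes. Finally, $n+M\lesssim\Phi_S$, because $1/q\lesssim\Lambda(M/\delta)/\varepsilon$ and $r\le M/\delta$. ∎

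Rounding $q$ down to a power of two changes only the constants. The coin can then be simulated from fair bits using $O(\log\log\frac M{\varepsilon\delta})$ bits of scratch space, none of which is kept between examples.

## 5 Lower bound

### 5.1 Three facts about small Markov chains

Call an $S\times S$ matrix *sub-Laplacian* if its off-diagonal entries are nonpositive and its row sums are nonnegative. We use two published results.

* **The all-minors matrix-tree theorem** [Cha82]. The determinant of a sub-Laplacian matrix, and each entry of its adjugate, is a polynomial with nonnegative coefficients in the row sums and the negated off-diagonal entries.
* **The Aldous–Shepp theorem** [AS87]. Let $\tau$ be the almost surely finite absorption time of a continuous-time Markov chain with $S$ transient states. Then $\mathbb E\tau^2\ge(1+\frac1S)(\mathbb E\tau)^2$. By Jensen's inequality, the starting state may be random.

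**Lemma 5.1.** *Let $Q,Q'$ be sub-Laplacian, where $Q'$ has positive row sums. Then $\det(Q+uQ')$ and the entries of $\operatorname{adj}(Q+uQ')$ are polynomials in $u$ of degree at most $S$ with nonnegative coefficients. The entries of $u^S(Q+uQ')^{-1}$ are nonnegative and nondecreasing for $u>0$.*

*Proof.* The first claim is the matrix-tree theorem. For $u>0$ the matrix is strictly diagonally dominant, and hence invertible. Its adjugate is nondecreasing in $u$, while $u^{-S}\det(Q+uQ')$ is positive and nonincreasing. ∎

**Lemma 5.2.** *Let $Q$ be sub-Laplacian.*

*(a) If $\nu,c$ are nonnegative vectors and $\chi(u)=\nu(uI+Q)^{-1}c$ is not identically zero, then $\chi^{-1/S}$ is concave on $(0,\infty)$.*

*(b) If $D(u)=\det(uI+Q)$, then $D^{1/S}$ is concave on $[0,\infty)$.*

*Proof.* Fix $u>0$ and let $G=(uI+Q)^{-1}$, a nonnegative matrix.

(a) Lemma 5.1 shows that $\chi>0$ everywhere. By taking limits we may assume that $c$ is strictly positive, so that $g=Gc$ is too. The matrix
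$$\tilde Q=\operatorname{diag}(g)^{-1}(uI+Q)\operatorname{diag}(g)$$
is sub-Laplacian with positive row sums $c_v/g_v$. Thus $-\tilde Q$ generates a chain that is absorbed almost surely. Start it from $\tilde\nu_v=\nu_vg_v/\chi(u)$. Its absorption time satisfies
$$\mathbb E\tau^k=k!\,\tilde\nu\tilde Q^{-k}\mathbf 1=\frac{k!\,\nu G^{k+1}c}{\chi(u)}=\frac{(-1)^k\chi^{(k)}(u)}{\chi(u)}.$$
The Aldous–Shepp theorem now gives $\chi\chi''\ge(1+\frac1S)(\chi')^2$, which is equivalent to $(\chi^{-1/S})''\le0$.

(b) We have $(\log D)'=\operatorname{tr}G$ and
$$(\log D)''=-\operatorname{tr}G^2\le-\sum_vG_{vv}^2\le-\frac{(\operatorname{tr}G)^2}S.$$
This gives $(D^{1/S})''\le0$, and continuity covers $u=0$. ∎

The third fact says that a small chain which meets a deadline with very high probability usually halts well before it.

**Lemma 5.3.** *Let $R$ be a substochastic $S\times S$ matrix, $\nu$ a subprobability vector, and $n\geq 1$. If $\nu R^n\mathbf 1\le e^{-\ell}$ with $\ell\ge3S$, then $\nu R^{2Sd}\mathbf 1\le e^{-S}$ for $d=\lceil6n/\ell\rceil$.*

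*Proof.* Put $T=R^d$ and $k=\lfloor\ell/(3S)\rfloor$. Then $k\ge\ell/(6S)$, so $kSd\ge n$.

Cut each $2S$-step path of $T$ into segments as follows. The first segment ends at the last visit to the starting state. The next begins one step later and ends at the last visit to its own starting state, and so on. The starting states are distinct, so there are $c\le S$ segments. Their lengths $n_1,\dots,n_c\geq 0$ sum to $2S-(c-1)\ge S$. There are at most $4^S$ patterns $(n_1,\dots,n_c)$, because a pattern is determined by which steps connect two segments.

The paths with a given pattern have total weight at most $\sum_{v\in[S]^c}\mu(v)W(v)$, where
$$\mu(v)=\nu(v_1)\prod_{i<c}T(v_i,v_{i+1}),\qquad W(v)=\prod_{i\le c}T^{n_i}(v_i,v_i).$$
Since $\mu$ has mass at most one, Hölder's inequality bounds this by $(\sum_v\mu(v)W(v)^k)^{1/k}$.

Now $W(v)^k\le\prod_iT^{kn_i}(v_i,v_i)$. So $\sum_v\mu(v)W(v)^k$ is at most the probability of surviving $k\sum_in_i+c-1\ge kS$ steps of $T$, which is at most $e^{-\ell}$. Summing over patterns,
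$$\nu T^{2S}\mathbf 1\le4^Se^{-\ell/k}\le4^Se^{-3S}\le e^{-S}.\qquad∎$$

### 5.2 The hard learners

Take the uniform distribution on $[0,1]$ and the all-zero target. Given odds $u_1,\dots,u_M$, let $h_i$ err exactly on $[0,\frac{u_i}{1+u_i})$ minus the points of earlier mistakes, and let $h_{M+1}$ be the target. This learner has mistake bound $M$. When we list fewer than $M$ odds, the last one is repeated.

Fix an $S$-state rule that is $(\varepsilon,\delta)$-PAC with $N$ samples. Put $Q=I-P_0$, $g_0=Q\mathbf 1$ and $g_1=(I-P_1)\mathbf 1$. Consider a hypothesis with odds $u>0$, and sum over the number of correct predictions before its mistake. This shows that the rule's transition matrix across the hypothesis, and its vector of halting probabilities, are
$$R_u=u(uI+Q)^{-1}P_1,\qquad f_u=\mathbf 1-R_u\mathbf 1=(uI+Q)^{-1}(g_0+ug_1).$$
Here $f_u$ includes halting at the mistake itself, in which case the next hypothesis is returned. Define
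$$m=\lfloor M/2\rfloor,\quad \ell=\min(L/2,\,m),\quad \sigma=\min(S,\ell),\quad a=\frac m{e^3N},\quad b=2\varepsilon,\quad \rho=\frac ba.$$
Then $m\geq M/3$, $\ell\geq\sigma\ge1$ and $N=\Theta(\rho M/\varepsilon)$. Our main task is to bound $\rho$ from below.

Odds of $b$ or more mean error above $\varepsilon$. Since $m+1\le M$, the learner with all odds $b$ gives
$$\sum_{j=0}^{m-1}\pi R_b^jf_b\le\delta,\qquad\text{and hence}\qquad \pi R_b^j\mathbf 1\ge\tfrac78\quad(0\le j\le m). \tag{5.1}$$

**Lemma 5.4.** *We have $\rho>1$. There is an integer $t$ with $\min(m,4S)\le t\le\min(m,14\sigma m/\ell)$ such that*
$$\pi R_b^jR_a^t\mathbf 1\le e^{-\sigma}\qquad(0\le j\le m).$$

*Proof.* Use the learner whose first $j$ odds are $b$ and whose remaining odds are $a$. Its $(j+m)$th mistake occurs within $N$ samples with probability at most $\binom Nma^m\le e^{-2m}$. Otherwise, a rule that is still running after this mistake has failed. Hence
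$$\pi R_b^jR_a^m\mathbf 1\le\delta+e^{-2m}\le e^{-\ell}. \tag{5.2}$$
If $a\ge b$, the case $j=0$ would give an inaccurate output with probability at least $1-1/e>\delta$. So $\rho>1$.

If $\ell<14S$, take $t=m$. Otherwise take $t=2S\lceil6m/\ell\rceil\le14Sm/\ell$ and apply Lemma 5.3 to (5.2). ∎

### 5.3 Four bounds

We first consider blocks of hypotheses.

**Lemma 5.5.** *If $M\ge8S$, then $\rho\gtrsim(\ell/\delta)^{1/S}$.*

*Proof.* Let $t\ge4S$, and let $\nu$ be a subprobability vector with $\nu\mathbf 1\ge\frac78$ and $\nu R_a^t\mathbf 1\le1/e$. We claim that
$$\sum_{k=1}^t\nu R_b^{k-1}f_b\ge\tfrac14(e^4\rho)^{-S}. \tag{5.3}$$
Consider the generating function
$$\begin{aligned}\Psi(u,\theta)&=\sum_{k\ge1}(1+\theta)^{-k}\,\nu R_u^{k-1}f_u\\&=\nu(\theta I+I-R_u)^{-1}f_u\\&=\nu\big((1+\theta)Q+u(\theta I+I-P_1)\big)^{-1}(g_0+ug_1).\end{aligned}$$
Apply Lemma 5.1 to the last two expressions. It shows that $\theta^S\Psi$ is nondecreasing in $\theta$, and that $u^S\Psi$ is nondecreasing in $u$.

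Take $\theta=4S/t\le1$. Differentiating $\theta^S\Psi$ gives
$$\sum_{k\ge1}k(1+\theta)^{-k}\,\nu R_b^{k-1}f_b\le\frac{(1+\theta)S}\theta\Psi(b,\theta)\le\frac t2\Psi(b,\theta).$$
By Markov's inequality, the terms with $k\le t$ make up at least half of $\Psi(b,\theta)$. Also
$$\Psi(b,\theta)\ge\rho^{-S}\Psi(a,\theta)\ge\rho^{-S}(1+\theta)^{-t}\big(\tfrac78-\tfrac1e\big)\ge\tfrac12(e^4\rho)^{-S}.$$
This proves (5.3).

Now take $t$ from Lemma 5.4, and apply (5.3) to $\nu=\pi R_b^{it}$ for each $0\le i<\lfloor m/t\rfloor$. There are at least $m/(2t)\ge\ell/(28S)$ such blocks. By (5.1),
$$\delta\ge\frac\ell{112S}(e^4\rho)^{-S}.$$
Taking $S$th roots finishes the proof. ∎

Next we find a single hypothesis on which the rule must separate $a$ from $b$.

**Lemma 5.6.** *There is a probability vector $\nu$ with*
$$\nu f_a\ge\frac1{15r},\qquad\nu f_b\le e^\sigma\delta. \tag{5.4}$$
*Consequently $\rho\gtrsim\Lambda(1/\delta)/\Lambda(r)$.*

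*Proof.* Let $\gamma_j=\pi R_a^j\mathbf 1$, so that $\gamma_0=1$ and $\gamma_t\le e^{-\sigma}$. Considering the steps up to the first crossing of $e^{-\sigma}$, we find $j<t$ with $\gamma_j>e^{-\sigma}$ and
$$\gamma_{j+1}/\gamma_j\le e^{-\sigma/t}\le e^{-\ell/(14m)}.$$
Put $\nu=\pi R_a^j/\gamma_j$. Then $\nu f_a\ge1-e^{-\ell/(14m)}\ge\frac\ell{15m}\ge\frac1{15r}$.

Now use the learner whose first $j$ odds are $a$ and whose remaining odds are $b$. Since $j+2\le M$, both $h_{j+1}$ and $h_{j+2}$ are inaccurate. So $\gamma_j\,\nu f_b\le\delta$, which proves (5.4).

Let $\chi(u)=\nu(uI+Q)^{-1}(g_0+ag_1)$. Then
$$\chi(a/2)\le2\nu f_{a/2}\le2,\qquad\chi(a)=\nu f_a,\qquad\chi(b)\le\nu f_b.$$
By Lemma 5.2(a), $F(u)=\Lambda(2/\chi(u))$ is concave. Since $F(a/2)\ge0$ and $b>a$, we get $F(b)\le\frac{b-a/2}{a/2}F(a)\le2\rho F(a)$. Therefore
$$\Lambda(e^{-\sigma}/\delta)\le2\rho\,\Lambda(30r).$$
Finally, $\sigma\le\min(S,L/2)$, so (2.1) gives
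$$\Lambda(1/\delta)=e^{\sigma/S}\Lambda(e^{-\sigma}/\delta)+\Lambda(e^\sigma)\le(e+1)\Lambda(e^{-\sigma}/\delta).\qquad∎$$

These two lemmas leave one range of $S$ uncovered.

**Lemma 5.7.** *If $\log r<S<\frac13\log M$, then $\rho\gtrsim\Lambda(M/\delta)/\Lambda(r)$.*

*Proof.* Let $D(u)=\det(uI+Q)$. By Lemma 5.1, $D(u)f_u$ is a vector of polynomials with nonnegative coefficients. Its constant term is $\operatorname{adj}(Q)Q\mathbf 1=D(0)\mathbf 1$. So every entry of $f_b$ is at least $D(0)/D(b)$, and (5.1) gives
$$\frac{D(0)}{D(b)}\le\frac{8\delta}{7m}\le\frac{4\delta}M. \tag{5.5}$$

Take $\nu$ from (5.4). The polynomial $D(u)\,\nu f_u-D(0)$ has nonnegative coefficients and no constant term. Its value at $a$ is therefore at most $1/\rho$ times its value at $b$. Since $D(b)\le\rho^SD(a)$,
$$\frac1{15r}\le\nu f_a\le\frac{D(0)}{D(a)}+\rho^{S-1}e^S\delta.$$
One of the two terms on the right is at least $1/(30r)$.

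Suppose it is the first. Then $D(0)>0$. By Lemma 5.2(b), $F(u)=\Lambda(D(u)/D(0))$ is concave with $F(0)=0$. Using (5.5),
$$\Lambda\big(M/(4\delta)\big)\le F(b)\le\rho F(a)\le\rho\,\Lambda(30r),$$
as required.

Suppose it is the second. Since $r<e^S$, we have $\rho^{S-1}\ge c^S/\delta$ with $c=1/(30e^2)$. As $\rho>1$, this also gives $\rho\ge ce^{L/S}$. Multiplying the two bounds,
$$\rho^S\ge c^{S+1}e^{L/S}/\delta.$$
In the present range $L\ge M/r>M^{2/3}$. So $L/S\ge M^{2/3}/\log M$, whereas $\log(S^SM)\le2\log^2M$. Thus $e^{L/S}\gtrsim S^SM$, and $\rho\gtrsim S(M/\delta)^{1/S}$. This suffices because $\Lambda(r)\ge(\log2)/S$. ∎

The last bound accounts for the time needed to accept a perfect hypothesis.

**Lemma 5.8.** *If $L\ge5S$, then $N\gtrsim\frac L\varepsilon(M/\delta)^{1/S}$.*

*Proof.* By (5.1), some $\nu=\pi R_b^j$ with $j<m$ has $\nu\mathbf 1\ge\frac78$ and $\nu f_b\le\delta/m$. Define
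$$\phi(u)=\nu(uI+Q)^{-1}g_0=\sum_{k\ge1}(1+u)^{-k}\,\nu P_0^{k-1}g_0.$$
We have
$$\phi(b)\le\delta/m,\qquad\nu P_0^N\mathbf 1\le\delta. \tag{5.6}$$
The first inequality holds because $\phi(b)\le\nu f_b$. The second is the deadline for the learner whose first $j$ odds are $b$ and whose next hypothesis has error zero.

Let $d=\lceil6N/L\rceil$. By Lemma 5.3, the chain $P_0$ started from $\nu$ halts within $2Sd$ steps with probability at least $\frac78-\frac1e\ge\frac12$. For $u=\min(b,1/d)$, this gives $\phi(u)\ge\frac12e^{-2S}$. By Lemma 5.1, $\phi(b)\ge(u/b)^S\phi(u)$. Hence
$$1+\frac{12\varepsilon N}L\ge\frac bu\ge e^{-2}\Big(\frac m{2\delta}\Big)^{1/S}\ge\frac{(M/\delta)^{1/S}}{6e^2}.$$
The right side is at least $e^3/6>3$, so the additive $1$ can be absorbed. ∎

### 5.4 Proofs of the theorems

**Theorem 5.1** (Theorem 1.2 restated). *$N\gtrsim\Phi_S$.*

*Proof.* We first show that $\rho\gtrsim\Lambda(M/\delta)/\Lambda(r)$.

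**Case $S\ge\frac13\log M$.** Here $M^{1/S}\le e^3$, and $\log M\le\log r+L$ by (2.2). So (2.1) gives
$$\Lambda(M/\delta)=M^{1/S}\Lambda(1/\delta)+\Lambda(M)\lesssim\Lambda(1/\delta)+\Lambda(r).$$
The claim follows from Lemma 5.6 and $\rho>1$.

**Case $S<\frac13\log M$ and $S\le\log r$.** Here $M\ge8S$ and $\Lambda(r)\gtrsim r^{1/S}$. Also $M/r\le\min(L,M/2)\le2\ell$. So $\Lambda(M/\delta)/\Lambda(r)\lesssim(\ell/\delta)^{1/S}$, and Lemma 5.5 applies.

**Case $\log r<S<\frac13\log M$.** This is Lemma 5.7.

We conclude that $N\gtrsim\frac M\varepsilon\Lambda(M/\delta)/\Lambda(r)$. The other term of $\Phi_S$ is $\frac L\varepsilon\Lambda(M/\delta)$. If $L<5S$, it is at most five times the main term, by (2.2). Otherwise Lemma 5.8 covers it. ∎

*Proof of Theorem 1.3.* (a) The derivation of (5.6) did not use $L\ge5S$. It shows that the chain $P_0$ started from $\nu$ halts with probability at least $\frac34$. A deterministic $S$-state chain that halts at all does so within $S$ steps. Therefore
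$$\frac\delta m\ge\phi(b)\ge\tfrac34e^{-2\varepsilon S},$$
and $m\ge M/3$ gives the claim.

(b) Use a learner whose odds all equal $u$, and call an example a *hit* if it lies in $[0,\frac u{1+u})$. A copy of the learner absorbs at most one update per hit, because afterwards it is correct on that point.

So, through the round of the $m$th hit, every register has odds $u$. Almost surely, every register errs on each fresh hit and on no other fresh example. During this period the machine's control is an $S$-state stopping rule driven by the hits, and it is the same rule for every $u$.

The proofs of (5.2) for $j=0$, of $\rho>1$, and of (5.1) use only these learners and this period. Applying (5.3) with $\nu=\pi$ and $t=m$ gives $\delta\ge\frac14(e^4\rho)^{-S}$. Hence $N\gtrsim\frac M\varepsilon\delta^{-1/S}$. ∎

## 6 Conclusion

For every number of states, a counter that climbs at random and resets on mistakes is an optimal stopping rule up to a constant factor. With $\log_2\log\frac1\delta+O(1)$ bits it matches LongSurvivor, and further memory gives stopping rules only a constant-factor gain.

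Our characterization concerns rules that pass every mistake to a single learner. For the broader reductions of Theorem 1.3(b), we do not determine the exact tradeoff. When $\delta\ge M^{-O(1)}$, our upper and lower bounds for them differ by a factor $O((\log\frac1\delta)^{1/S})$, which is constant once $S\ge\log\log\frac1\delta$.
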